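\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{lemmarepeat}{Repeat of Lemma}
\newenvironment{proof}{\emph{Proof. }}{\hfill $\Box$\medskip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\chg}{chg}

\title{Optimal Error Bounds on Derivatives from Irregularly Spaced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bard and Basyrov bounded the error of the $n$-point formula for the $k$th derivative in terms of the size of $f^{(n)}$, the largest offset $\Delta$ of a sample, and the smallest gap $\epsilon$ between samples. We find the best constant in such a bound, for all $0<k<n$ and all feasible $\Delta$ and $\epsilon$. It is attained at one of $n+1$ explicit arrangements of the samples. When $\Delta\ge(n-1)\epsilon$, it is attained by a polynomial and has a closed form. The same method sharpens Shadrin's uniform bound for derivatives of the Lagrange interpolation error and extends it to $L_p$, $1\le p<\infty$. Our $L_p$ constant is exact for the first derivative, and within a factor $(2p+2)^{1/p}$ of the best one for every derivative.
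\end{abstract}

\emph{MSC2020 Subject Classification:} 65D25, 41A05, 41A44, 41A80.

\section{Introduction}

The familiar approximations
$$ f'(t)\approx\frac{f(t)-f(t-h)}{h}\qquad\mbox{and}\qquad f'(t)\approx\frac{f(t+h)-f(t-h)}{2h} $$
belong to one family. Given $0<k<n$ and a \emph{stencil} of nodes $\delta_1<\cdots<\delta_n$, there are unique coefficients $c_j$ for which the error
$$ R=f^{(k)}(t)-\frac1{h^k}\sum_{j=1}^n c_jf(t+\delta_jh),\qquad h>0, $$
vanishes on all polynomials of degree less than $n$. Suppose that the nodes lie in $[-\Delta,\Delta]$ and are at least $\epsilon$ apart, and that $|f^{(n)}|\le M$ on an interval containing $t$ and the sample points. The main theorem of Bard and Basyrov \cite[Theorem 1]{BB} is
\begin{equation}\label{eq:BB}
|R|\le\frac{\Delta^{2n-k-1}}{\epsilon^{n-1}(n-k-1)!}\,Mh^{n-k}.
\end{equation}

For example, take $n=5$, $k=1$, $\Delta=4$ and $\epsilon=1$. The constant in \eqref{eq:BB} exceeds $10\,000$. The classical bound $\Delta^{n-k}/(n-k)!$, which comes from Rolle's theorem, gives $32/3$. We will see that the best constant is $22/15$. It belongs to the stencil $(-4,1,2,3,4)$, which is neither one-sided nor centered.

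In general, let $\delta^{(m)}$ be the stencil with $m$ nodes packed against $-\Delta$ and the other $n-m$ packed against $\Delta$, at spacing $\epsilon$. Theorem~\ref{thm:main} shows that one of these is always the worst stencil, whichever $L_q$ norm is used to measure $f^{(n)}$. If $\Delta\ge(n-1)\epsilon$, which says that there is room for a stencil using only the past and present, then the optimal form of \eqref{eq:BB} is
$$ |R|\le\frac{k!}{n!}\max_{0\le m\le n}\bigl|\sigma_{n-k}(\delta^{(m)})\bigr|\;Mh^{n-k}, $$
where $\sigma_{n-k}$ is the elementary symmetric polynomial of degree $n-k$.

The strongest previous results that we know come from interpolation theory. Let $Lf$ be the polynomial of degree less than $n$ that interpolates $f$ at the nodes, and let $\omega(x)=\prod_j(x-\delta_j)$. For a single stencil, the exact constant is the norm of a Peano kernel, which was studied by Kallioniemi \cite{Kal} and Shadrin \cite{Sh}. For any compact interval $I$ that contains the nodes and on which $|f^{(n)}|\le M$, Shadrin proved the sharp inequality
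\begin{equation}\label{eq:Sh}
\max_I|(f-Lf)^{(k)}|\le\frac M{n!}\max_I|\omega^{(k)}|,
\end{equation}
settling a conjecture of Howell \cite{How}. Waldron \cite{Wal} used B-splines to obtain upper bounds in $L_p$ norms. More recent papers treat the order of accuracy \cite{BIM,SV}, or bound the error by weighted sums of the $|c_j|$ \cite{DS}. We have not found the worst stencil for given $\Delta$ and $\epsilon$ in this literature.

Our method also goes beyond \eqref{eq:Sh}. Theorem~\ref{thm:slide} gives an explicit pointwise bound that implies \eqref{eq:Sh}, and extends the maximum principle behind it from $f^{(n)}\in L_\infty$ to every $L_q$. Theorem~\ref{thm:mean} replaces both maxima in \eqref{eq:Sh} by $L_p$ norms, with no loss for $k=1$ and with a factor $(2p+2)^{1/p}\le4$ for general $k$. We do not know whether that factor can be removed for all $k$.

\section{Initial Calculations}

Throughout, $0<k<n$, functions are real-valued, and $f^{(n-1)}$ is locally absolutely continuous. Replacing $f(s)$ by $f(t+hs)$, we may take $t=0$ and $h=1$. Put
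$$ \omega_j(x)=\frac{\omega(x)}{x-\delta_j},\qquad a_j=\omega_j^{(k)}(0). $$
Lagrange's formula gives $c_j=a_j/\omega_j(\delta_j)$, and the error is $R_\delta f=(f-Lf)^{(k)}(0)$. Taylor's theorem with integral remainder yields Peano's representation
\begin{equation}\label{eq:peano}
R_\delta f=\int K_\delta(s)f^{(n)}(s)\,ds,\qquad
K_\delta(s)=\frac{(-s)_+^{n-k-1}}{(n-k-1)!}-\sum_{j=1}^nc_j\frac{(\delta_j-s)_+^{n-1}}{(n-1)!},
\end{equation}
where $x_+^0$ is the indicator of $x>0$. The kernel is bounded, and it vanishes outside the smallest interval containing $0$ and the nodes. Taking $f=\omega$, we find
\begin{equation}\label{eq:mass}
n!\int K_\delta=\omega^{(k)}(0)=(-1)^{n-k}k!\,\sigma_{n-k}(\delta).
\end{equation}

\subsection{Definite and Indefinite Stencils}

Call $\delta$ \emph{definite} if $K_\delta\ge0$ almost everywhere or $K_\delta\le0$ almost everywhere, and \emph{indefinite} otherwise. The following description is known in substance \cite{Kal,Sh}. Appendix~\ref{app:sign} proves it in the form that we need.

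\begin{lemma}\label{lem:sign}
The kernel $K_\delta$ is nonzero. The stencil is indefinite if and only if $\delta_1<0<\delta_n$ and $a_1a_n>0$. In that case all the $a_j$ are nonzero with a common sign $\kappa$, and there is a $\xi$ such that $\kappa(\xi-s)K_\delta(s)\ge0$ almost everywhere.
\end{lemma}

\subsection{The Worst Function for a Given Stencil}\label{sec:worst}

A \emph{weight} is a positive continuous function $w$ on $\mathbb R$. For a weight $w$ and for $1\le q\le\infty$, define
$$ N_w(\delta)=\sup_{|f^{(n)}|\le w}|R_\delta f|=\int w|K_\delta|,\qquad
C_q(\delta)=\sup_{\|f^{(n)}\|_q\le1}|R_\delta f|. $$
We have $N_w(\delta)=R_\delta f$ for an \emph{extremal function} $f$, chosen as follows. If $\delta$ is definite, then $f^{(n)}=\pm w$, with the sign of $K_\delta$. If $\delta$ is indefinite, then $f^{(n)}(s)=\kappa w(s)\sgn(\xi-s)$. Taking $w\equiv1$ gives
\begin{equation}\label{eq:single}
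C_\infty(\delta)=
\begin{cases}
\dfrac{k!}{n!}\,|\sigma_{n-k}(\delta)|&\mbox{if $\delta$ is definite,}\\[2ex]
\dfrac1{n!}\displaystyle\max_{\xi}\bigl|R_\delta\bigl[(\cdot-\xi)^{n-1}|\cdot-\xi|\bigr]\bigr|&\mbox{if $\delta$ is indefinite.}
\end{cases}
\end{equation}

Weights let us treat all $q$ at once. If $\Gamma$ is a finite set of stencils, then
\begin{equation}\label{eq:transfer}
N_w(\delta)\le\max_{\gamma\in\Gamma}N_w(\gamma)\ \mbox{ for every weight $w$}
\quad\Longrightarrow\quad C_q(\delta)\le\max_{\gamma\in\Gamma}C_q(\gamma).
\end{equation}
Indeed, the kernels are bounded and compactly supported, so the hypothesis extends by approximation to $w=|g|$ for any $g\in L_q$. We then take the supremum over $\|g\|_q\le1$.

\section{Explicit Formulas for Moving the Nodes}

To compare stencils, we keep the function fixed and move the nodes. The resulting change in the error is expressed by divided differences, and the lemmas of this section control their signs.

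\subsection{Notation and Standard Facts}

We write $f[\delta,y]$ for the divided difference of $f$ at $\delta_1,\ldots,\delta_n,y$. It is continuous in $y$. We use three standard facts.
\begin{enumerate}
\item The Hermite--Genocchi formula \cite{dB} states that $f[z_0,\ldots,z_r]=\int f^{(r)}(\lambda\cdot z)\,d\lambda$. The integral is over the simplex $\lambda_i\ge0$, $\sum\lambda_i=1$, with uniform measure of total mass $1/r!$. In particular, $f[\delta,y]>0$ if $f^{(n)}>0$ almost everywhere.
\item Laguerre's inequality states that $PP''\le(P')^2$ on $\mathbb R$ if the real polynomial $P$ is constant or has only real zeros. By Rolle's theorem it applies to the derivatives of $P$ too.
\item Pr\'ekopa's theorem \cite{Pre} states that a marginal of a log-concave density is log-concave.
\end{enumerate}

We say that $f$ has \emph{type} $(+,-)$ if $f^{(n)}$ is locally bounded, positive to the left of some point $\xi$, and negative to the right of it. The next lemma is an instance of the variation-diminishing property of B-splines \cite{Kar}. Appendix~\ref{app:dd} gives a direct proof.

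\begin{lemma}\label{lem:dd}
If $f$ has type $(+,-)$, $y\le y'$, and $f[\delta,y]<0$, then $f[\delta,y']<0$.
\end{lemma}

\subsection{Moving One Node}

Let $\gamma$ be the stencil obtained by replacing $\delta_j$ with a new point $y$. By Newton's formula, the interpolating polynomial increases by $(y-\delta_j)f[\delta,y]\,\omega_j$. Therefore
\begin{equation}\label{eq:move}
R_\gamma f=R_\delta f-(y-\delta_j)\,a_j\,f[\delta,y].
\end{equation}
The next lemma says that if a move to the left lowers the error of the extremal function, then a suitable move to the right raises it. It is proved in Appendix~\ref{app:exchange}.

\begin{lemma}\label{lem:exchange}
Let $f$ be an extremal function for $\delta$ and $w$, and let $y\le y'$. Assume that $i\le j$ or that $\delta$ is indefinite. If $a_if[\delta,y]<0$, then $a_jf[\delta,y']<0$.
\end{lemma}

\subsection{Moving All the Nodes}

Estimating the derivative at $x$ from samples at the $\delta_j$ amounts to using the stencil $\delta-x=(\delta_1-x,\ldots,\delta_n-x)$, since $(f-Lf)^{(k)}(x)=R_{\delta-x}[f(x+\cdot)]$. By Lemma~\ref{lem:sign}, this stencil is indefinite exactly when $x$ lies in
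$$ U=\{x\in(\delta_1,\delta_n):\ \omega_1^{(k)}(x)\,\omega_n^{(k)}(x)>0\}. $$
This set is a finite union of open intervals. On each component, all the $\omega_j^{(k)}$ are nonzero and have one sign $\kappa$. Equation~\eqref{eq:move} gives $\partial R_\delta f/\partial\delta_j=-a_jf[\delta,\delta_j]$. For a fixed function $f$ we thus have
\begin{equation}\label{eq:slide}
D_xf:=\frac d{dx}R_{\delta-x}f=\sum_{j=1}^n\omega_j^{(k)}(x)\,f[\delta-x,\delta_j-x].
\end{equation}

\begin{lemma}\label{lem:slide}
Let $x'<x$ lie in one component of $U$, and let $f$ have type $(+,-)$. If $\kappa D_xf<0$, then $\kappa D_{x'}f<0$.
\end{lemma}

The proof is in Appendix~\ref{app:slide}.

\section{Error Bound Theorems}

We first find the worst stencil. We then fix the nodes and let the point of evaluation vary.

\subsection{The Best Constant}

Let $\epsilon>0$, and let $\mathcal S$ be the set of stencils in $[-\Delta,\Delta]$ whose gaps are all at least $\epsilon$. It is nonempty exactly when $2\Delta\ge(n-1)\epsilon$. It then contains the stencils $\delta^{(0)},\ldots,\delta^{(n)}$ given by
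$$ \delta^{(m)}_j=\begin{cases}-\Delta+(j-1)\epsilon&\mbox{for }j\le m,\\ \Delta-(n-j)\epsilon&\mbox{for }j>m.\end{cases} $$

\begin{theorem}\label{thm:main}
Let $0<k<n$ and $2\Delta\ge(n-1)\epsilon>0$.
\begin{enumerate}
\item For every weight $w$ and every $1\le q\le\infty$, each of $N_w$ and $C_q$ attains its maximum over $\mathcal S$ at some $\delta^{(m)}$. In particular, the best constant in \eqref{eq:BB} is $\max_mC_\infty(\delta^{(m)})$, with $C_\infty$ given by \eqref{eq:single}.
\item If $2\Delta\ge n\epsilon$, then $m$ can be chosen so that $m\in\{0,n\}$ or $\delta^{(m)}$ is definite.
\item If $\Delta\ge(n-1)\epsilon$, $\delta\in\mathcal S$, and $|f^{(n)}|\le M$ on an interval containing $t$ and all the $t+\delta_jh$, then
\begin{equation}\label{eq:best}
|R|\le\frac{k!}{n!}\max_{0\le m\le n}\bigl|\sigma_{n-k}(\delta^{(m)})\bigr|\;Mh^{n-k}.
\end{equation}
Equality holds for $f(x)=Mx^n/n!$ and a stencil $\delta^{(m)}$ that attains this maximum.
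\end{enumerate}
\end{theorem}

\begin{proof}
The set $\mathcal S$ is compact, and $N_w$ is continuous on it. Among the maximizers of $N_w$, choose $\delta$ with the smallest sum of nodes. Let $f$ be its extremal function.

Suppose that moving $\delta_i$ to a point $y<\delta_i$ produces a stencil $\gamma\in\mathcal S$. By the choice of $\delta$, we have $R_\gamma f\le N_w(\gamma)<N_w(\delta)=R_\delta f$. So \eqref{eq:move} gives
\begin{equation}\label{eq:left}
a_if[\delta,y]<0.
\end{equation}
Likewise, if moving $\delta_j$ to a point $y'>\delta_j$ produces a stencil in $\mathcal S$, then maximality gives
\begin{equation}\label{eq:right}
a_jf[\delta,y']\ge0.
\end{equation}

Consider the $n+1$ nonnegative numbers
$$ \delta_1+\Delta,\quad\delta_2-\delta_1-\epsilon,\quad\ldots,\quad\delta_n-\delta_{n-1}-\epsilon,\quad\Delta-\delta_n. $$
If two of them are positive, then there are $i\le j$ such that $\delta_i$ can move slightly to the left and $\delta_j$ can move slightly to the right. Then $y<y'$, and \eqref{eq:left} and \eqref{eq:right} contradict Lemma~\ref{lem:exchange}. So at most one of the numbers is positive, which means that $\delta=\delta^{(m)}$ for some $m$.

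Now assume that $2\Delta\ge n\epsilon$ and $0<m<n$. The gap between the two clusters is $\delta_{m+1}-\delta_m=2\Delta-(n-2)\epsilon\ge2\epsilon$. We may move $\delta_{m+1}$ left to $y=\delta_m+\epsilon$, or we may move $\delta_m$ right to $y'=\delta_{m+1}-\epsilon$. Since $y\le y'$, inequalities \eqref{eq:left} and \eqref{eq:right} contradict Lemma~\ref{lem:exchange} unless $\delta$ is definite.

This proves parts 1 and 2 for $N_w$. The lists of candidate stencils do not depend on $w$, so \eqref{eq:transfer} proves them for $C_q$.

Finally, let $\Delta\ge(n-1)\epsilon$. Then $2\Delta\ge n\epsilon$. Moreover, $\delta^{(0)}$ has no negative node and $\delta^{(n)}$ has no positive node, so both are definite by Lemma~\ref{lem:sign}. By part 2, the maximum of $C_\infty$ is attained at a definite $\delta^{(m)}$. Equation~\eqref{eq:single} and rescaling give \eqref{eq:best}, and \eqref{eq:mass} gives the case of equality.
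\end{proof}

Appendix~\ref{app:special} works out the example of the introduction. It also shows that the hypothesis $\Delta\ge(n-1)\epsilon$ of part 3 is necessary when $k=n-1$.

\subsection{Pointwise Estimates for Fixed Nodes}

Outside $U$, the exact constant is $C_\infty(\delta-x)=|\omega^{(k)}(x)|/n!$. Shadrin's proof of \eqref{eq:Sh}, which follows an idea of V.~A.~Markov, shows that on a component of $U$ this constant is largest at an endpoint. The next theorem strengthens that principle to a convexity property, valid for every weight.

\begin{theorem}\label{thm:slide}
Fix a stencil $\delta$, a weight $w$, and a component $(x_0,x_1)$ of $U$. Put $N(x)=N_w(\delta-x)$ and $V(x)=\int wK_{\delta-x}$. Then $V$ maps $[x_0,x_1]$ strictly monotonically onto an interval $[-A,B]$ with $A,B>0$, and $N$ is a convex function of $V$ there. For $x_0\le x\le x_1$ we have
\begin{equation}\label{eq:chord}
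N(x)\le\frac{2AB+(B-A)V(x)}{A+B}\le\max\{A,B\}=\max\{N(x_0),N(x_1)\},
\end{equation}
and $C_q(\delta-x)\le\max\{C_q(\delta-x_0),C_q(\delta-x_1)\}$ for all $1\le q\le\infty$.
\end{theorem}

\begin{proof}
Choose $F$ and $f_\xi$ with $F^{(n)}=w$ and $f_\xi^{(n)}(s)=w(s)\sgn(\xi-s)$. Then $V(x)=R_{\delta-x}F$, and \eqref{eq:slide} shows that $\kappa V'(x)=\kappa D_xF>0$ on $(x_0,x_1)$.

Put $Y_\xi(x)=\kappa R_{\delta-x}f_\xi$. Its slope as a function of $\kappa V$ is $r(x)=D_xf_\xi/D_xF$, which lies in $[-1,1]$. For $|\tau|<1$, the function $f_\xi-\tau F$ has type $(+,-)$. By Lemma~\ref{lem:slide}, $r(x)<\tau$ therefore implies $r(x')<\tau$ for $x_0<x'<x$. Hence $r$ is nondecreasing, and $Y_\xi$ is a convex function of $V$. By Section~\ref{sec:worst}, $N=\max_\xi Y_\xi$ on $(x_0,x_1)$. So $N$ is a convex function of $V$, and by continuity this holds on the closed interval.

The stencils at $x_0$ and $x_1$ are definite, so $N=|V|>0$ there. Between them, $N>|V|$. This would contradict convexity if $V(x_0)$ and $V(x_1)$ had the same sign. Thus the range of $V$ is $[-A,B]$ with $A,B>0$. The graph of $N$ against $V$ lies below the chord from $(-A,A)$ to $(B,B)$, which is \eqref{eq:chord}. The last claim follows from \eqref{eq:transfer}.
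\end{proof}

For $w\equiv1$ we have $V=\omega^{(k)}/n!$. The bound in \eqref{eq:chord} is then explicit, and it implies \eqref{eq:Sh}.

\subsection{Estimates in the Mean}

To integrate \eqref{eq:chord}, we use the following estimate, proved in Appendix~\ref{app:mean}.

\begin{lemma}\label{lem:mean}
Let $V$ be a real polynomial with only real zeros. Suppose that $V'\ne0$ on an open interval $J$, and that $V(J)=(-A,B)$ with $A,B>0$. Then, for $1\le p<\infty$,
$$ \int_J\left(\frac{2AB+(B-A)V}{A+B}\right)^p\le(2p+2)\int_J|V|^p. $$
\end{lemma}

\begin{theorem}\label{thm:mean}
Let $I$ be a compact interval containing the nodes, let $|f^{(n)}|\le M$ on $I$, and let $1\le p<\infty$.
\begin{enumerate}
\item For every $0<k<n$,
$$ \|(f-Lf)^{(k)}\|_{L_p(I)}\le(2p+2)^{1/p}\,\frac M{n!}\,\|\omega^{(k)}\|_{L_p(I)}. $$
\item For $k=1$, the factor $(2p+2)^{1/p}$ can be replaced by $1$. More generally, for every convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$,
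$$ \int_I\Phi\bigl(|(f-Lf)'|\bigr)\le\int_I\Phi\Bigl(\frac M{n!}|\omega'|\Bigr). $$
\end{enumerate}
No factor smaller than $1$ is possible, for any stencil, any $k$, or any $p$.
\end{theorem}

\begin{proof}
The last claim follows by taking $f=M\omega/n!$. Outside $U$ we have $|(f-Lf)^{(k)}|\le M|\omega^{(k)}|/n!$ pointwise. On each component of $U$ we apply \eqref{eq:chord} with $w\equiv1$, and then Lemma~\ref{lem:mean}. Adding the integrals proves part 1.

For part 2, the same pointwise bound lets us assume $I=[\delta_1,\delta_n]$. After rescaling, $I=[0,1]$ and $M=n!$. Write $f-Lf=\omega\phi$, where $\phi(x)=f[\delta,x]$, so that $|\phi|\le1$. Put $\chi=1-|\phi|$.

Let $g(x)=f[\delta_2,\ldots,\delta_{n-1},x]$, and let $\ell$ be its linear interpolant at $0$ and $1$. Then $g-\ell=x(x-1)\phi$, and $|g''|\le2$ by the Hermite--Genocchi formula. Hence $x(1-x)\chi$ is the minimum of the two concave functions $x(1-x)\pm(g-\ell)$. It is therefore concave and Lipschitz, and it vanishes at $0$ and $1$. Let $\nu$ be minus its second derivative, a finite nonnegative measure on $(0,1)$. The Green's function representation gives, for $0<x<1$,
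$$ \chi(x)=\int\chi_s(x)\,d\nu(s),\qquad\chi_s(x)=\min\left\{\frac{1-s}{1-x},\frac sx\right\}. $$
Set $d_s(x)=1-x$ for $x\le s$ and $d_s(x)=x$ for $x>s$. Then $|\chi_s'|=\chi_s/d_s$ for $x\ne s$. Since $|\phi'|=|\chi'|$ almost everywhere, we obtain
$$ |(\omega\phi)'|\le(1-\chi)|\omega'|+\int\chi_s\,\frac{|\omega|}{d_s}\,d\nu(s) $$
almost everywhere. The right side is a convex combination. With $G=\Phi(|\omega'|)$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Phi\bigl(|(\omega\phi)'|\bigr)\le(1-\chi)G+\int\chi_s\,\Phi\Bigl(\frac{|\omega|}{d_s}\Bigr)\,d\nu(s).
\end{equation}

We treat the last term as in the usual proof of the Hardy--Knopp inequality. Since $\omega(0)=\omega(1)=0$, the quotients $\omega(x)/x$ and $-\omega(x)/(1-x)$ are the averages of $\omega'$ over $[0,x]$ and $[x,1]$. Another use of Jensen's inequality gives
$$ \int_0^1\chi_s\,\Phi\Bigl(\frac{|\omega|}{d_s}\Bigr)dx
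\le\int_0^s\frac{1-s}{(1-x)^2}\int_x^1G(y)\,dy\,dx+\int_s^1\frac s{x^2}\int_0^xG(y)\,dy\,dx. $$
After we change the order of integration, the coefficient of $G(y)$ on the right is
$$ \Bigl(\frac{1-s}{1-y}-(1-s)\Bigr)+(1-s)\quad\mbox{for }y<s,\qquad s+\Bigl(\frac sy-s\Bigr)\quad\mbox{for }y>s. $$
In both cases it equals $\chi_s(y)$. Integrating \eqref{eq:jensen} therefore yields
$$ \int_0^1\Phi\bigl(|(\omega\phi)'|\bigr)\le\int_0^1(1-\chi)G+\int_0^1\chi G=\int_0^1G, $$
which proves part 2.
\end{proof}

\renewcommand{\refname}{The Bibliography}
\appendix

\section{Proof of Lemma 1}\label{app:sign}

\begin{lemmarepeat}
The kernel $K_\delta$ is nonzero. The stencil is indefinite if and only if $\delta_1<0<\delta_n$ and $a_1a_n>0$. In that case all the $a_j$ are nonzero with a common sign $\kappa$, and there is a $\xi$ such that $\kappa(\xi-s)K_\delta(s)\ge0$ almost everywhere.
\end{lemmarepeat}

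\begin{proof}
For a nonzero signed measure or integrable function, let $\chg$ denote its number of sign changes. This is the largest $r$ for which $r+1$ successive disjoint intervals carry nonzero masses of alternating signs. If $\varphi$ is a nonzero piecewise polynomial of compact support, then its distributional derivative satisfies $\chg(\varphi')\ge\chg(\varphi)+1$. To see this, cut the line at points of continuity where $\varphi$ alternates in sign.

Let $\mu_z$ be the unit mass at $z$, and put $Q(s)=\sum_jc_j(\delta_j-s)_+^{k-1}/(k-1)!$. The function $Q$ vanishes outside $[\delta_1,\delta_n]$, because $\sum_j c_jP(\delta_j)=0$ for polynomials $P$ of degree less than $k$. From \eqref{eq:peano},
$$ K_\delta^{(n-k)}=(-1)^{n-k}(\mu_0-Q),\qquad Q^{(k)}=(-1)^k\sum_jc_j\mu_{\delta_j}. $$
In particular, $K_\delta$ and $Q$ are nonzero. Adding $\mu_0$ to $-Q$ creates at most two sign changes, and at most one if $0\notin(\delta_1,\delta_n)$. Hence
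$$ \chg(K_\delta)+n-k\le\chg(\mu_0-Q)\le\chg(Q)+2\le\chg\Bigl(\sum_jc_j\mu_{\delta_j}\Bigr)-k+2\le n-k+1. $$
If $\delta$ is indefinite, then equality holds throughout. So $K_\delta$ changes sign exactly once, $\delta_1<0<\delta_n$, and the $c_j$ alternate strictly in sign. Since $\omega_j(\delta_j)$ has sign $(-1)^{n-j}$, the numbers $a_j=c_j\omega_j(\delta_j)$ are nonzero and have a common sign.

For any stencil with $\delta_1<0<\delta_n$, equation \eqref{eq:peano} and exactness on polynomials give
$$ (n-1)!\,K_\delta(s)=\begin{cases}c_1(\delta_1-s)^{n-1}&\mbox{just to the right of }\delta_1,\\-c_n(\delta_n-s)^{n-1}&\mbox{just to the left of }\delta_n.\end{cases} $$
These expressions have the signs of $a_1$ and $-a_n$. This gives the direction of the sign change, and it shows that $a_1a_n>0$ makes such a stencil indefinite.
\end{proof}

\section{Proof of Lemma 2}\label{app:dd}

\begin{lemmarepeat}
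If $f$ has type $(+,-)$, $y\le y'$, and $f[\delta,y]<0$, then $f[\delta,y']<0$.
\end{lemmarepeat}

\begin{proof}
Suppose that $y<y'$ and $f[\delta,y]<0\le f[\delta,y']$. Add to $f$ a small positive multiple of a function whose $n$th derivative is $|f^{(n)}|$. This preserves the type and makes both inequalities strict. By continuity, we may then assume that neither $y$ nor $y'$ is a node.

List the nodes together with $y$ and $y'$ as $z_0<\cdots<z_{n+1}$. The divided difference of $f$ at all of these points except one, $z$, is
$$ \sum_i\frac{f(z_i)(z_i-z)}{\prod_{l\ne i}(z_i-z_l)}. $$
This is an affine function of $z$, positive at $y$ and negative at $y'$. It is therefore positive at $z_0$ and negative at $z_{n+1}$. That is, $f[z_1,\ldots,z_{n+1}]>0>f[z_0,\ldots,z_n]$.

Let $e$ be $f$ minus its interpolant at $z_1,\ldots,z_n$. The following statement then holds for $l=0$: the function $e^{(l)}$ has $n-l$ distinct zeros, it is positive at a point to their right, and $(-1)^{n-l}e^{(l)}$ is negative at a point to their left. The mean value theorem carries the statement from $l$ to $l+1$, up to $l+1=n-1$. So $e^{(n-1)}$ is positive, zero, and positive at three successive points. This is impossible, because $e^{(n-1)}$ first increases and then decreases.
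\end{proof}

\section{Proof of Lemma 3}\label{app:exchange}

\begin{lemmarepeat}
Let $f$ be an extremal function for $\delta$ and $w$, and let $y\le y'$. Assume that $i\le j$ or that $\delta$ is indefinite. If $a_if[\delta,y]<0$, then $a_jf[\delta,y']<0$.
\end{lemmarepeat}

\begin{proof}
If $\delta$ is indefinite, then $a_i$ and $a_j$ have the sign $\kappa$, and $\kappa f$ has type $(+,-)$. The claim follows from Lemma~\ref{lem:dd}.

Let $\delta$ be definite, and let $\eta=\pm1$ be the sign of its kernel. Then $\eta f[\delta,\cdot]>0$, and $\eta\,\omega^{(k)}(0)>0$ by \eqref{eq:mass}. It suffices to rule out $\eta a_i<0\le\eta a_j$ with $i<j$. Put $v(x)=\omega(x)/((x-\delta_i)(x-\delta_j))$ and $v_l=v^{(l)}(0)$, with $v_{-1}=0$. Leibniz's rule gives
$$ a_i=kv_{k-1}-\delta_jv_k,\qquad a_j=kv_{k-1}-\delta_iv_k, $$
$$ \omega^{(k)}(0)=k(k-1)v_{k-2}-k(\delta_i+\delta_j)v_{k-1}+\delta_i\delta_jv_k. $$
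By Laguerre's inequality (or trivially, if $k=1$),
\begin{equation}\label{eq:laguerre}
\omega^{(k)}(0)\,v_k-a_ia_j=k(k-1)v_{k-2}v_k-k^2v_{k-1}^2\le0.
\end{equation}
Suppose that $\eta a_i<0\le\eta a_j$. Since $a_j-a_i=(\delta_j-\delta_i)v_k$, we get $\eta v_k>0$. Then $\omega^{(k)}(0)\,v_k>0\ge a_ia_j$, which contradicts \eqref{eq:laguerre}.
\end{proof}

\section{Proof of Lemma 4}\label{app:slide}

\begin{lemmarepeat}
Let $x'<x$ lie in one component of $U$, and let $f$ have type $(+,-)$. If $\kappa D_xf<0$, then $\kappa D_{x'}f<0$.
\end{lemmarepeat}

\begin{proof}
Put $b_j=\kappa\omega_j^{(k)}(x)>0$ and $b_j'=\kappa\omega_j^{(k)}(x')>0$. In \eqref{eq:slide} we first change the coefficients from $b_j$ to $b_j'$, and then move the nodes.

For $i<j$, let $v$ be as in Appendix~\ref{app:exchange}. From $\omega_j-\omega_i=(\delta_j-\delta_i)v$, Leibniz's rule, and Laguerre's inequality, we find that on the component
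$$ \left(\frac{\omega_j^{(k)}}{\omega_i^{(k)}}\right)'
=(\delta_j-\delta_i)\,\frac{kv^{(k-1)}v^{(k+1)}-(k+1)(v^{(k)})^2}{(\omega_i^{(k)})^2}\le0. $$
So $b_j'/b_j$ is nondecreasing in $j$. Let $u_j=f[\delta-x,\delta_j-x]$. By hypothesis $\sum b_ju_j<0$, so by Lemma~\ref{lem:dd} there is an index $l$ such that $u_j<0$ exactly when $j\ge l$. Comparing term by term gives
\begin{equation}\label{eq:coeff}
\sum_jb_j'u_j\le\frac{b_l'}{b_l}\sum_jb_ju_j<0.
\end{equation}

Next, differentiate the Hermite--Genocchi formula for $f[\delta_1-z,\ldots,\delta_n-z]$ with respect to each node. For every real $z$, this gives
$$ T(z):=\sum_jb_j'\,f[\delta-z,\delta_j-z]=\int(b'\cdot\lambda)\,f^{(n)}(\lambda\cdot\delta-z)\,d\lambda=\int\psi(s+z)f^{(n)}(s)\,ds. $$
Here $\psi$ is the density of the image of the measure $(b'\cdot\lambda)\,d\lambda$ under the nonconstant linear map $\lambda\mapsto\lambda\cdot\delta$. The function $b'\cdot\lambda$ is positive and linear on the simplex, so it is log-concave. By Pr\'ekopa's theorem, $\psi$ is log-concave too. Hence
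$$ \psi(s+x)\,\psi(s'+x')\ge\psi(s'+x)\,\psi(s+x')\qquad\mbox{for }s<s'. $$
Let $\xi$ be the point where $f^{(n)}$ changes sign. Write $T(z)=P(z)-Q(z)$, where $P(z)$ and $Q(z)$ are the integrals of $\psi(s+z)|f^{(n)}(s)|$ over $s<\xi$ and over $s>\xi$. Multiplying the last inequality by $|f^{(n)}(s)f^{(n)}(s')|$ and integrating over $s<\xi<s'$ gives
$$ P(x)Q(x')\ge Q(x)P(x'). $$
By \eqref{eq:coeff}, $P(x)<Q(x)$. Suppose that $P(x')\ge Q(x')$. Since $P(x')+Q(x')>0$, we have $P(x')>0$. Then $Q(x)P(x')>P(x)P(x')\ge P(x)Q(x')$, a contradiction. Thus $\kappa D_{x'}f=T(x')<0$.
\end{proof}

\section{Proof of Lemma 5}\label{app:mean}

\begin{lemmarepeat}
Let $V$ be a real polynomial with only real zeros. Suppose that $V'\ne0$ on an open interval $J$, and that $V(J)=(-A,B)$ with $A,B>0$. Then, for $1\le p<\infty$,
$$ \int_J\left(\frac{2AB+(B-A)V}{A+B}\right)^p\le(2p+2)\int_J|V|^p. $$
\end{lemmarepeat}

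\begin{proof}
Changing the signs of $V$ and $x$ if necessary, we may assume that $A\le B$ and $V'>0$. Let $E$ denote the average over $J$, and put
$$ \theta=\frac{V+A}{A+B},\quad\alpha=\frac A{A+B},\quad\beta=1-\alpha,\quad X=A^pE(1-\theta),\quad Y=B^pE\theta. $$
The integrand on the left is $(A(1-\theta)+B\theta)^p$, whose average is at most $X+Y$ by convexity. So it is enough to prove that $X+Y\le(2p+2)E|V|^p$.

Let $\rho$ be the probability density of $\theta$ on $(0,1)$. It is proportional to $1/V'$. The derivative of $V'$ with respect to $V$ is $V''/V'$, which is nonincreasing by Laguerre's inequality. Thus $1/\rho$ is positive and concave. It follows that $\rho$ is convex, that $u\rho(u)$ is nondecreasing, and that $(1-u)\rho(u)$ is nonincreasing.

The function $(u-\alpha)_+^p/u$ is also nondecreasing. Chebyshev's inequality for two nondecreasing functions gives
$$ E(V_+^p)=\frac{B^p}{\beta^p}\int_0^1\frac{(u-\alpha)_+^p}{u}\,u\rho(u)\,du
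\ge\frac Y{\beta^p}\int_0^1\frac{(u-\alpha)_+^p}{u}\,du\ge\frac{\beta Y}{p+1}. $$
The negative part of $V$ is treated symmetrically, and we get $(p+1)E|V|^p\ge\alpha X+\beta Y$. If $X\le Y$, this is at least $(X+Y)/2$, because $\alpha\le\beta$.

If $X>Y$, then $X+Y\le2A^p$. Since $\rho$ is convex, the density of $|V|$ is nondecreasing on $(0,A)$. So the average of $|V|^p$ over the set where $|V|<A$ is at least $A^p/(p+1)$. Elsewhere $|V|^p\ge A^p$. Hence $(p+1)E|V|^p\ge A^p\ge(X+Y)/2$ in this case as well.
\end{proof}

\section{The Best Constant in Special Cases}\label{app:special}

Let $n=5$, $k=1$, $\Delta=4$ and $\epsilon=1$. Up to reflection, the stencils $\delta^{(m)}$ are
$$ (0,1,2,3,4),\qquad(-4,1,2,3,4),\qquad(-4,-3,2,3,4). $$
Their values of $|\sigma_4|$ are $24$, $176$ and $144$. By \eqref{eq:best}, the best constant is $176/120=22/15$. For the middle stencil, the uniform bound \eqref{eq:Sh} gives a constant of at least $|\omega'(-4)|/120=14$.

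Now let $k=n-1$, so that every $a_j$ equals $(n-1)!$. The largest value of $|\sigma_1(\delta^{(m)})|$ occurs at $m=0$. For $\Delta\ge(n-1)\epsilon$, the bound \eqref{eq:best} becomes
$$ |R|\le\Bigl(\Delta-\frac{(n-1)\epsilon}2\Bigr)Mh. $$
If instead $(n-1)\epsilon/2\le\Delta<(n-1)\epsilon$, then $\delta^{(0)}$ has nodes of both signs, and it is indefinite by Lemma~\ref{lem:sign}. Therefore
$$ C_\infty(\delta^{(0)})=\int|K_{\delta^{(0)}}|>\Bigl|\int K_{\delta^{(0)}}\Bigr|=\Delta-\frac{(n-1)\epsilon}2. $$
So the closed form fails throughout this range, and the best constant is the one given by part 1 of Theorem~\ref{thm:main}.

\end{document}
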